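# Gauss Soups: How Many Independently Trained Backbones Match Joint Training in Controllable Multi-Objective Generation?

Claude

*Autonomous unpublished manuscript*

## Abstract

A controllable generator must serve every weighting of $n$ rewards without retraining. Soup-like methods train backbone models independently and merge them at test time, while preference-conditioned methods train $n$ backbones jointly, through the merge. Bone Soup improves the first approach by training on mixed rewards, but it leaves open whether any choice of mixtures closes the gap to the second. We settle this question for concave quadratic rewards with arbitrary, unrelated Hessians. We propose **Gauss Soup**, which uses $O(n^2)$ fixed mixtures and fixed merging coefficients. On every instance, its average testing reward is at least that of the best jointly trained linear soup. We prove that $\Omega(n^2)$ backbones are necessary, even when mixtures and coefficients are chosen with full knowledge of the rewards. With only $O(n)$ backbones and uniform preferences, random mixtures bring the expected regret within a factor arbitrarily close to $3/2$ of joint training, whereas every fixed mixing matrix can lose a factor $\Omega(\sqrt n)$. No guarantee depends on the model dimension or on a condition number.

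## 1 Introduction

Users weigh objectives such as factuality, relevance and safety differently. *Controllable multi-objective generation* (CMOG) asks for a system that accepts these weights at test time and returns a model suited to them.

Many parameter-level methods for CMOG output a linear combination of $n$ stored backbones. They differ in how the backbones are obtained. Rewarded Soup (Ramé et al., 2023) trains them *independently*, one per reward, so each run is ordinary fine-tuning and the runs never communicate. Pareto Manifold Learning (Dimitriadis et al., 2023), Panacea (Zhong et al., 2024) and Conditional Language Policy (Wang et al., 2024) train them *jointly*, by sampling preferences and differentiating through the merge. Wang et al. give an instance on which merging single-reward experts fails and joint training succeeds.

Bone Soup (Xie et al., 2025a) suggests that the fault lies with single-reward experts and not with independence. Xie et al. pose an optimization over all backbones, and then restrict it to backbones trained independently on *mixtures* of the rewards. For two isotropic quadratic rewards, they prove that this beats Rewarded Soup on an interval of preferences. Their restriction raises a more basic question: *can independently trained backbones be as good as the best backbones of any kind, and how many does it take?*

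We answer it without assuming that the objectives have comparable curvature. This matters because objectives trained on different data can be sensitive to entirely different parameters. Our contributions are as follows:

- We show that matching $n$ jointly trained backbones takes $\Theta(n^2)$ independently trained ones. The upper bound uses no information about the rewards, and the lower bound allows full information.
- We show that $O(n)$ random mixtures come within a small constant of joint training, while $O(n)$ fixed mixtures cannot.
- Our guarantees allow inexact training, and a constant-factor form extends beyond quadratic rewards.

| Independently trained backbones | Number | Worst-case regret relative to joint training |
|---|---|---|
| Rewarded Soup | $n$ | unbounded, already for $n=2$ |
| Any fixed mixtures, including Bone Soup's | $O(n)$ | $\Omega(\sqrt n)$ |
| Gauss Soup, degree 1 | $O(n/\eta^2)$ | at most $3/2+\eta$, in expectation |
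| Any mixtures, chosen knowing the rewards | at most $cn^2$ | more than $1+c$ |
| Gauss Soup, degree 2 | $O(n^2)$ | **at most 1** |

Table 1: Results for uniform preferences and exact training.

## 2 Problem Formulation and Analyses

This section defines the two forms of training and states the main theorem.

### 2.1 Problem Formulation

An **instance** consists of $n\ge2$ rewards on $\mathbb R^d$,
$$r_i(\theta)=c_i+\langle b_i,\theta\rangle-\tfrac12\theta^\top H_i\theta,\qquad H_i\succ0 .$$
The dimension and the matrices $H_i$ are arbitrary, and any quadratic regularizer is included in $r_i$. Parameters are measured from the initial model, so $\theta_{\rm sft}=0$. Write $H_x=\sum_ix_iH_i$, $b_x=\sum_ix_ib_i$ and $\|v\|_H^2=v^\top Hv$.

A preference $\mu$ in the simplex $\Delta_n$ has **testing reward** $g_\mu=\sum_i\mu_ir_i$, which is maximized at $\theta^*(\mu)=H_\mu^{-1}b_\mu$. Preferences follow a Dirichlet law $\nu=\mathrm{Dir}(\alpha_1,\dots,\alpha_n)$, and $\mathbb E$ denotes expectation over $\mu\sim\nu$. The uniform law is the case $\alpha_i=1$. Put
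$$\alpha_0=\sum_i\alpha_i,\qquad \underline\alpha=\min_i\alpha_i,\qquad \Lambda=\frac{\underline\alpha+2}{\underline\alpha+1}<2 .$$
Positive constants $c,C$ depend only on $\underline\alpha$ and may change from line to line.

A **controller** is a measurable map $\phi:\Delta_n\to\mathbb R^d$. Its value and regret are
$$V(\phi)=\mathbb E\,g_\mu(\phi(\mu)),\qquad \mathrm{Reg}(\phi)=V(\theta^*)-V(\phi)=\tfrac12\mathbb E\|\phi-\theta^*\|_{H_\mu}^2 .$$
With the residual $\rho_\phi(\mu)=b_\mu-H_\mu\phi(\mu)$, we have
$$V(\phi+\psi)-V(\phi)=\mathbb E\langle\rho_\phi,\psi\rangle-\tfrac12\mathbb E\|\psi\|_{H_\mu}^2. \tag{1}$$

**Joint training.** A **linear soup** is a controller $\phi(\mu)=\sum_i\mu_i\vartheta_i$ with arbitrary $\vartheta_i\in\mathbb R^d$. This covers every method whose weights are affine in $\mu$, including Bone Soup with its extrapolation step. Let $\phi^{\rm joint}$ be the linear soup of largest value, and let $\mathrm{OPT}=\mathrm{Reg}(\phi^{\rm joint})$. By (1),
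$$\mathbb E\langle\rho_{\phi^{\rm joint}},\psi\rangle=0\quad\text{for every linear soup }\psi. \tag{2}$$

**Independent training.** A seek-and-soup method chooses combination weights $w_1,\dots,w_m\in\Delta_n$ and trains backbone $\theta_j$ on $g_{w_j}$. It outputs a **merge** $\bar\theta(\mu)=\sum_j\lambda_j(\mu)\theta_j$ with real coefficients. The backbones are **$\varepsilon$-accurate** if $g_{w_j}(\theta_j)\ge\max g_{w_j}-\varepsilon$ for all $j$.

### 2.2 Problem Analyses

**Example 1.** *Let $n=2$ and let $\nu$ be uniform. Take $r_1=-\theta^2/2$ and $r_2=-\tau(\theta-1)^2/2$. Rewarded Soup outputs $\mu_2$ and has value at most $-1/24$. The constant soup $0$ has value $-\tau/4$, so $\mathrm{OPT}\le\tau/4$. The regret of Rewarded Soup is therefore an unbounded multiple of $\mathrm{OPT}$ as $\tau\to0$.*

*Mixing repairs this on every two-objective instance. The residual in (2) is quadratic in $\mu_1$ and orthogonal to affine functions. It thus vanishes at the Gauss points $\mu_1=\frac12\pm\frac1{2\sqrt3}$, where $\phi^{\rm joint}$ must equal $\theta^*$. Hence Bone Soup with dominant weight $\beta=\frac12+\frac1{2\sqrt3}$ and no extrapolation is exactly the jointly trained soup.*

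The second observation is the known one-parameter equivalence of Galerkin approximation and Gauss collocation (Constantine et al., 2010, Corollary 4.3). With more objectives the residuals need not share any zero, and the answer is different.

**Theorem 1.**

*(a) For every Dirichlet law there are $m\le Cn^2$ combination weights and coefficient functions, depending only on that law, such that on every instance and for all $\varepsilon$-accurate backbones,*
$$\mathrm{Reg}(\bar\theta)\le\mathrm{OPT}+C\varepsilon .$$

*(b) For the uniform law and every sufficiently large $n$, there is an instance with the following property. If a controller $\phi$ takes its values in a subspace of $\mathrm{span}\{\theta^*(w):w\in\Delta_n\}$ of dimension at most $cn^2$, then*
$$\mathrm{Reg}(\phi)>(1+c)\,\mathrm{OPT}.$$

*Proof.* See Appendices A.3 and A.4.

Part (b) covers adaptively chosen mixtures and coefficients tuned for each user. It also covers training any number of backbones and compressing them linearly to $cn^2$ stored vectors. In particular, no *linear* soup of Pareto-optimal models always matches joint training, so the coefficients in part (a) must be nonlinear in $\mu$. The hard instance has parameters that every Pareto-optimal model leaves at zero, but that a jointly trained soup profits from using.

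## 3 Gauss Soup: The Proposed Approach

### 3.1 Approach Overview

Gauss Soup has a degree $k\in\{1,2\}$, and Theorem 1(a) uses $k=2$. We seek backbones whose reward weights take two levels per objective. We then fit a polynomial to these backbones by least squares and convert it into merging coefficients.

The two levels form the Gauss quadrature rule of a Gamma law. This has two effects. Every backbone gives substantial weight to every objective, so it cannot drift in a direction that harms another one. Also, the moments that determine the value of a soup are reproduced exactly.

### 3.2 Seeking the Backbone Models

Let $\mathcal W_k$ be the span of the monomials $\prod_{i\in T}x_i$ with $|T|\le k$. Its dimension $D$ is of order $n^k$. We choose $x^1,\dots,x^m\in\mathbb R^n$ by three rules.

- **Rule 1 (Two levels).** Coordinate $i$ equals one of $l_i^\pm=\alpha_i+1\pm\sqrt{\alpha_i+1}$.
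- **Rule 2 (Independence).** All coordinates are drawn independently, and the high level has probability $\frac12\big(1-(\alpha_i+1)^{-1/2}\big)$. Write $\mathbb E_\square$ for expectation over one such point, and $\mathbb E_m$ for the average over the $m$ drawn points.
- **Rule 3 (Balance).** The whole sample is redrawn until
$$\big|\mathbb E_m[\omega f^2]-\mathbb E_\square[\omega f^2]\big|\le\delta\,\mathbb E_\square[\omega f^2]\quad\text{for all }f\in\mathcal W_k,\ \ \omega\in\{1,1/x_1,\dots,1/x_n\}.$$

Here $\delta>0$ is a constant fixed in Appendix A.2. Rule 3 consists of $n+1$ eigenvalue checks and involves no training. For $m\ge CD$, each draw passes with probability at least $1/2$.

With $S(x)=\sum_ix_i$, backbone $\theta_j$ is trained on $w_j=x^j/S(x^j)$. For uniform preferences, about 15% of the objectives receive relative weight $2+\sqrt2$ and the rest receive $2-\sqrt2$.

### 3.3 Determining the Merging Coefficients

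Fit a polynomial with coordinates in $\mathcal W_k$ to the data $\big(x^j,\,S(x^j)\theta_j\big)$ by ordinary least squares. If the fit is $u_0+\sum_iu_ix_i+\sum_{i<i'}u_{ii'}x_ix_{i'}$, output
$$\bar\theta(\mu)=\frac{u_0}{\alpha_0+2}+\sum_iu_i\mu_i+(\alpha_0+3)\sum_{i<i'}u_{ii'}\mu_i\mu_{i'}. \tag{3}$$
This is linear in the backbones, so it defines coefficients $\lambda_j(\mu)$ that do not depend on the rewards. They satisfy Bone Soup's equation $B\lambda=\mu$ for the rectangular matrix $B=[w_1,\dots,w_m]$. For $k=1$ the output is a linear soup, and only $n$ vectors need to be stored.

## 4 Further Results

### 4.1 RQ1: How Close Can a Linear Number of Backbones Get?

**Theorem 2.** *Let $\eta\in(0,1)$ and $m\ge Cn/\eta^2$. On every instance, degree-one Gauss Soup with $\varepsilon$-accurate backbones has expected regret at most*
$$(\Lambda+\eta)\,\mathrm{OPT}+C\varepsilon/\eta,$$
*where the expectation is over the draw of the mixtures. For uniform preferences, $\Lambda=3/2$.*

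*Proof.* See Appendix A.5.

### 4.2 RQ2: Can a Fixed Mixing Matrix Do the Same?

**Theorem 3.** *Let $\nu$ be uniform, $R\ge1$ and $1\le m\le cn^2/R^2$. For any fixed $w_1,\dots,w_m$, there is an instance on which every merge of $\theta^*(w_1),\dots,\theta^*(w_m)$ has regret greater than $R\cdot\mathrm{OPT}$.*

*Proof.* See Appendix A.6.

The coefficients here may depend on the instance. So Bone Soup can lose a factor $\Omega(\sqrt n)$ even after selecting $\beta$ from a bounded number of candidates and tuning its extrapolation.

### 4.3 RQ3: What Remains True for Non-Quadratic Rewards?

**Theorem 4.** *Let the rewards be continuous functions, not necessarily concave, and let $\theta^*(\mu)$ maximize $g_\mu$. Suppose that for some $H_i\succ0$ and $\gamma\ge1$, and for all $\theta$ and $\mu$,*
$$\tfrac12\|\theta-\theta^*(\mu)\|_{H_\mu}^2\le g_\mu(\theta^*(\mu))-g_\mu(\theta)\le\tfrac\gamma2\|\theta-\theta^*(\mu)\|_{H_\mu}^2 .$$
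*If some linear soup is within $\varepsilon_0$ of the optimal reward at every preference, then Gauss Soup of either degree with $\varepsilon$-accurate backbones has regret at most $C\gamma(\varepsilon_0+\varepsilon)$.*

*Proof.* See Appendix A.7.

The hypothesis holds if $H_i\preceq-\nabla^2r_i\preceq\gamma H_i$ everywhere. It never compares the curvatures of different rewards.

## 5 Related Work

Our work connects multi-objective model merging with the comparison of Galerkin and sampling methods for parametric equations. Appendix A.1 discusses both.

## 6 Conclusions

For quadratic rewards, training on mixtures can fully replace joint training of a linear soup, and the cost is a factor of order $n$ in the number of backbones. If a constant factor in regret is acceptable, a linear number of backbones suffices, provided the mixtures are drawn at random.

## 7 Limitations

(1) Exact matching is proved for quadratic rewards, which model fine-tuning only locally. Theorem 4 loses a constant factor and uses a worst-case benchmark. (2) The guarantees average over preferences, and the benchmark is the best linear soup, not an arbitrary hypernetwork. (3) We count backbones, not gradient steps. (4) The constants in the backbone counts are not optimized, and we report no experiments. (5) The best ratio attainable with $O(n)$ backbones under uniform preferences lies between $1+c$ and $3/2$, and we do not determine it.

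## References

R. Adamczak, A. Litvak, A. Pajor, and N. Tomczak-Jaegermann. 2011. Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.*, 349. arXiv:1012.0294.

I. Babuška, R. Tempone, and G. Zouraris. 2004. Galerkin finite element approximations of stochastic elliptic partial differential equations. *SIAM J. Numer. Anal.*, 42.

M. Bachmayr and A. Cohen. 2015. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. arXiv:1502.03117.

A. Cohen, M. Davenport, and D. Leviatan. 2013. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13.

P. Constantine, D. Gleich, and G. Iaccarino. 2010. Spectral methods for parameterized matrix equations. *SIAM J. Matrix Anal. Appl.*, 31. arXiv:0904.2040.

N. Dimitriadis, P. Frossard, and F. Fleuret. 2023. Pareto Manifold Learning: Tackling multiple tasks via ensembles of single-task models. *ICML*.

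L. Giraldi, A. Litvinenko, D. Liu, H. Matthies, and A. Nouy. 2013. To be or not to be intrusive? arXiv:1309.1617.

T. Kato. 1960. Estimation of iterated matrices, with application to the von Neumann condition. *Numer. Math.*, 2.

C. W. Kim et al. 2026. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144.

R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

A. Ramé et al. 2023. Rewarded soups: Towards Pareto-optimal alignment by interpolating weights fine-tuned on diverse rewards. *NeurIPS*.

K. Wang et al. 2024. Conditional Language Policy: A general framework for steerable multi-objective finetuning. arXiv:2407.15762.

G. Xie, X. Zhang, T. Yao, and Y. Shi. 2025a. Bone Soups: A seek-and-soup model merging approach for controllable multi-objective generation. arXiv:2502.10762.

G. Xie et al. 2025b. Merge and Guide: Unifying model merging and guided decoding for controllable multi-objective generation. arXiv:2510.03782.

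Y. Zhong et al. 2024. Panacea: Pareto alignment via preference adaptation for LLMs. arXiv:2402.02030.

## A Appendix

### A.1 Related Work

#### A.1.1 Multi-Objective Model Merging

Mixed-reward backbones and signed coefficients solving $B\lambda=\mu$ are due to Xie et al. (2025a), and Xie et al. (2025b) combine them with guided decoding. The quadratic model follows Ramé et al. (2023). Wang et al. (2024) analyze logit mixing of single-reward experts under a coverage condition and show that it can fail otherwise. Kim et al. (2026) bound the size of portfolios from which one model is selected without merging. We know of no earlier bound on how many mixed-reward backbones match joint training for general $n$.

#### A.1.2 Parametric Equations

Condition (2) says that $\phi^{\rm joint}$ is the degree-one stochastic Galerkin solution of $H_\mu\theta=b_\mu$. For independent parameters and tensor-product spaces, Galerkin systems decouple at Gauss points (Babuška et al., 2004). We borrow that exactness, which on its own requires exponentially many solves. Giraldi et al. (2013) compute Galerkin solutions by repeatedly coupling solver calls.

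Least squares from random samples is near-optimal in a fixed norm (Cohen et al., 2013), and polynomial approximations converge at rates set by ellipticity constants (Bachmayr and Cohen, 2015). Regret is measured in a norm that changes with $\mu$, and transferring such bounds by norm equivalence costs a condition number. Lemma 2 below avoids this cost. Its constant is below $2$, which is what gives the ratio one in Theorem 1(a).

### A.2 Four Lemmas

Let $K=\max_i l_i^+/l_i^-$, which depends only on $\underline\alpha$, and let $\bar H=\sum_il_i^-H_i$. On the cube $\prod_i\{l_i^-,l_i^+\}$ we have
$$\bar H\preceq H_x\preceq K\bar H,\qquad S(x)\le K\alpha_0. \tag{4}$$
For vector-valued $f$, write $\|f\|_\square^2=\mathbb E_\square\|f\|_{H_x}^2$ and $\|f\|_m^2=\mathbb E_m\|f\|_{H_x}^2$.

Let $\mathsf S\sim\mathrm{Gamma}(\alpha_0)$ be independent of $\mu$, and put $S_3=\mathbb E_{\mathsf S}\mathsf S^3=\alpha_0(\alpha_0+1)(\alpha_0+2)$. Define
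$$(\mathcal RU)(\mu)=\mathbb E_{\mathsf S}\big[\mathsf S^2\,U(\mathsf S\mu)\big]/S_3 .$$
Equation (3) is $\mathcal R$ applied to the fitted polynomial. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 1.** *Let $U$ be multi-affine and let $q$ be a homogeneous quadratic, both with values in $\mathbb R^d$. Then*
$$S_3\,\mathbb E\langle q,\mathcal RU\rangle=\mathbb E_\square\langle q,U\rangle,\qquad S_3\,\mathbb E\|\mathcal RU\|_{H_\mu}^2\le\|U\|_\square^2 .$$

*Proof.* The vector $\xi=\mathsf S\mu$ has independent $\mathrm{Gamma}(\alpha_i)$ coordinates. Both $\xi_i-\alpha_i-1$ and $x_i-\alpha_i-1$ have first three moments $-1$, $\alpha_i+1$ and $-(\alpha_i+1)$. So a polynomial of degree at most three in each variable has the same mean at $\xi$ and at $x$.

By homogeneity, $S_3\mathbb E\langle q,\mathcal RU\rangle$ is the mean of $\langle q(\xi),U(\xi)\rangle$, which gives the equality. By Cauchy–Schwarz in $\mathsf S$,
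$$S_3\|\mathcal RU(\mu)\|_{H_\mu}^2\le\mathbb E_{\mathsf S}\big[\mathsf S\,\|U(\xi)\|_{H_\mu}^2\big]=\mathbb E_{\mathsf S}\|U(\xi)\|_{H_\xi}^2 .$$
The last integrand also has degree at most three in each variable. ∎

**Lemma 2.** *Let $P$ be the $\mathbb E_\square$-orthogonal projection onto $\mathcal W_k$. For scalar $f$ and $\omega\in\{x_i,1/x_i\}$,*
$$\mathbb E_\square[\omega(Pf)^2]\le\Lambda\,\mathbb E_\square[\omega f^2].$$
*Consequently $\|Pf\|_\square^2\le\Lambda\|f\|_\square^2$ for vector-valued $f$.*

*Proof.* The functions $\chi_T=\prod_{j\in T}(x_j-\alpha_j)/\sqrt{\alpha_j}$ form an orthonormal basis on the cube. Write $f=\sum_{T\not\ni i}\chi_Tf_T(x_i)$. Then $\mathbb E_\square[\omega f^2]=\sum_T\mathbb E_\square[\omega f_T^2]$.

The projection keeps $f_T$ if $|T|<k$, replaces it by its mean if $|T|=k$, and deletes it otherwise. In the middle case, Cauchy–Schwarz gives
$$\mathbb E_\square[\omega]\,(\mathbb E_\square f_T)^2\le\mathbb E_\square[x_i]\,\mathbb E_\square[1/x_i]\;\mathbb E_\square[\omega f_T^2].$$
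Here $\mathbb E_\square[x_i]=\alpha_i$, and
$$\mathbb E_\square[1/x_i]=\frac{l_i^++l_i^--\alpha_i}{l_i^+l_i^-}=\frac{\alpha_i+2}{\alpha_i(\alpha_i+1)} .$$
Their product is at most $\Lambda$. For the last claim, apply the case $\omega=x_i$ to each coordinate of $H_i^{1/2}f$ and sum over $i$. ∎

Let $\Psi=(\chi_T)_{|T|\le k}\in\mathbb R^D$. Since $\chi_{\{i\}}^2\le K$ and $k\le2$, we have $|\Psi|^2\le K^2D$.

**Lemma 3.** *For fixed $\delta$ and $m\ge C(\underline\alpha,\delta)D$, a draw satisfies Rule 3 with probability at least $1/2$.*

*Proof.* We use two published results.

1. If $f$ has degree at most $k$ on a finite product space in which every coordinate value has probability at least $\pi$, then $\|f\|_p\le(p/\pi)^{k/2}\|f\|_2$ for $p\ge2$ (O'Donnell, 2014, Chapter 10).
2. Let $Z_1,\dots,Z_m\in\mathbb R^D$ be independent, with $m\ge D$. Suppose that $|Z_j|\le L\sqrt D$ and that all marginals along unit vectors have sub-exponential norm at most $L$, where $L\ge1$. Then, for absolute constants $c',C'$,
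$$\Big\|\frac1m\sum_j\big(Z_jZ_j^\top-\mathbb EZ_jZ_j^\top\big)\Big\|\le C'L^2\sqrt{D/m}$$
with probability at least $1-2e^{-c'\sqrt D}$ (Adamczak et al., 2011, Theorem 1).

Rescale $1/x_i$ to $\alpha_i/x_i$, so that every weight $\omega$ lies in $[1/K,K]$. By the first result, $Z=\sqrt\omega\,\Psi$ satisfies the hypotheses of the second with $L=L(\underline\alpha)$. Its second-moment matrix is at least $I/K$. So for $m\ge CD$, Rule 3 fails with probability at most $2(n+1)e^{-c'\sqrt D}$.

Since $D\ge n$, this is at most $1/2$ once $n$ exceeds an absolute constant. For smaller $n$, the matrices have bounded size and bounded entries, and Chebyshev's inequality suffices. ∎

Put
$$\Lambda_\delta=\frac{(1+\delta)\Lambda}{(1-\delta\sqrt K)^2},\qquad\kappa_\delta=\delta\sqrt{\frac{K\Lambda_\delta}{1-\delta}} .$$
Because $\Lambda<2$, we can fix $\delta=\delta(\underline\alpha)\le1/(2\sqrt K)$ such that
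$$\Lambda_\delta/2+\kappa_\delta<1. \tag{5}$$
Rule 3 with $\omega=1$ bounds the operator norm of a symmetric form, so it gives
$$|(\mathbb E_m-\mathbb E_\square)[fg]|\le\delta\,(\mathbb E_\square f^2)^{1/2}(\mathbb E_\square g^2)^{1/2}\qquad(f,g\in\mathcal W_k). \tag{6}$$
In particular, the least-squares fit $\mathrm{Fit}(f)$ of any data $f$ is unique.

**Lemma 4.** *Under Rule 3, $\|\mathrm{Fit}(f)\|_\square^2\le\Lambda_\delta\|f\|_m^2$.*

*Proof.* As in Lemma 2, it suffices to treat scalar data and a single weight $x_i$. Define $F\in\mathcal W_k$ by $\mathbb E_\square[Fg]=\mathbb E_m[fg]$ for all $g\in\mathcal W_k$. Taking $g=P(x_iF)$,
$$\mathbb E_\square[x_iF^2]=\mathbb E_m[fg]\le\mathbb E_m[x_if^2]^{1/2}\,\mathbb E_m[g^2/x_i]^{1/2}.$$
By Rule 3 and Lemma 2, $\mathbb E_m[g^2/x_i]\le(1+\delta)\Lambda\,\mathbb E_\square[x_iF^2]$. Hence $\mathbb E_\square[x_iF^2]\le(1+\delta)\Lambda\,\mathbb E_m[x_if^2]$.

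The fit $U$ satisfies $\mathbb E_m[Ug]=\mathbb E_\square[Fg]$ for all $g\in\mathcal W_k$. By (6), $\mathbb E_\square(U-F)^2\le\delta^2\mathbb E_\square U^2$. Therefore $\mathbb E_\square[x_i(U-F)^2]\le\delta^2K\,\mathbb E_\square[x_iU^2]$, and the triangle inequality finishes the proof. ∎

**A common decomposition.** Fix any linear soup $\phi$. With $w=x/S(x)$, define
$$u(x)=S(x)\big(\theta^*(w)-\phi(w)\big),\qquad q(x)=S(x)^2\rho_\phi(w),\qquad e_j=S(x^j)\big(\theta_j-\theta^*(w_j)\big).$$
The function $S(x)\phi(w)$ is linear in $x$. So $q$ is a homogeneous quadratic, $q=\rho_\phi$ on $\Delta_n$, and $q=H_xu$. The fit reproduces linear functions, and $\mathcal R$ leaves them unchanged. Thus Gauss Soup outputs
$$\bar\theta=\phi+\mathcal RU,\qquad U=\mathrm{Fit}(u+e). \tag{7}$$
By $\varepsilon$-accuracy and (4),
$$\|e\|_m^2\le2\varepsilon\max_jS(x^j)^3\le2K^3S_3\,\varepsilon. \tag{8}$$

### A.3 The Proof of Theorem 1(a)

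Take $k=2$ and fix any sample of size $m\le Cn^2$ satisfying Rule 3, which exists by Lemma 3. Put $a=\|u\|_m$ and $b=\|e\|_m$. By (1), (7) and Lemma 1,
$$S_3\big(V(\bar\theta)-V(\phi)\big)\ge\mathbb E_\square\langle q,U\rangle-\tfrac12\|U\|_\square^2 .$$
Lemma 4 gives $\|U\|_\square^2\le\Lambda_\delta(a+b)^2$.

On the cube, $x_i^2$ agrees with an affine function of $x_i$. So the coordinates of $q$ lie in $\mathcal W_2$ as functions on the cube. The normal equations and $q=H_xu$ then give
$$\mathbb E_m\langle q,U\rangle=\mathbb E_m\langle q,u+e\rangle\ge a^2-ab .$$
By Rule 3 and (4),
$$\mathbb E_\square\|q\|_{\bar H^{-1}}^2\le\frac K{1-\delta}\,\mathbb E_m\|q\|_{H_x^{-1}}^2=\frac{Ka^2}{1-\delta}.$$
Applying (6) to the coordinates of $\bar H^{-1/2}q$ and $\bar H^{1/2}U$ yields
$$|(\mathbb E_m-\mathbb E_\square)\langle q,U\rangle|\le\kappa_\delta\,a(a+b).$$
Combining these bounds,
$$S_3\big(V(\bar\theta)-V(\phi)\big)\ge a^2-ab-\kappa_\delta a(a+b)-\tfrac12\Lambda_\delta(a+b)^2 .$$
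By (5) the coefficient of $a^2$ is positive, so the right side is at least $-Cb^2$. By (8), $V(\bar\theta)\ge V(\phi)-C\varepsilon$ for every linear soup $\phi$. Take $\phi=\phi^{\rm joint}$. ∎

### A.4 The Proof of Theorem 1(b)

Let $\nu$ be uniform and put $X_i=n\mu_i$. For $a\le n/2$, define
$$z_a=X_{2a-1}-X_{2a},\qquad s_a=X_{2a-1}+X_{2a}\ge|z_a| .$$
Swapping the two objectives of a pair preserves $\nu$ and negates $z_a$. So the products $z_az_b$ with $a<b$ are orthogonal in $L_2(\nu)$. The Dirichlet moment formula gives
$$\mathbb Ez_a^2=\frac{2n}{n+1},\qquad\mathbb E[z_a^2z_b^2]=\frac{4n^3}{(n+1)(n+2)(n+3)}\le4\quad(a\ne b). \tag{9}$$

**The instance.** Let $N\ge2$ be an absolute constant, chosen below. Form $G=\lfloor n/(2N)\rfloor$ disjoint groups of $N$ pairs each. For every unordered pair of groups, labelled $\mathcal A$ and $\mathcal B$, introduce a separate block of parameters
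$$p\in\mathbb R^{\mathcal B},\qquad t\in\mathbb R,\qquad Y\in\mathbb R^{\mathcal A\times\mathcal B},\qquad v\in\mathbb R^{\mathcal A}.$$
Let $z_{\mathcal A}=(z_a)_{a\in\mathcal A}$, let $\bar s_{\mathcal A}$ be the average of $s_a$ over $\mathcal A$, and put $h=1+\bar s_{\mathcal A}+\bar s_{\mathcal B}$. The testing reward $g_\mu$ is the sum over blocks of
$$\begin{aligned}&M\big(\langle z_{\mathcal B},p\rangle-\tfrac12|p|^2\big)+\big\langle p,\ tz_{\mathcal B}+NY^\top z_{\mathcal A}\big\rangle-\tfrac h2\big(t^2+N\|Y\|_F^2\big)\\&\qquad-\tfrac12\sum_{a\in\mathcal A}(h+s_a)v_a^2+N^{-1/2}\big\langle v,\ tz_{\mathcal A}-Yz_{\mathcal B}\big\rangle .\end{aligned} \tag{10}$$
This is affine in $\mu$, so it defines rewards $r_i$ by evaluation at the vertices. Choose $M$ so large that, for all $\mu$, $t$ and $Y$,
$$|tz_{\mathcal B}+NY^\top z_{\mathcal A}|^2\le\tfrac MN\big(t^2+N\|Y\|_F^2\big). \tag{11}$$

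**The rewards are strictly concave.** We have
$$N^{-1/2}|v_atz_a|\le\tfrac12s_a\big(v_a^2+t^2/N\big),\qquad N^{-1/2}|v_aY_{ab}z_b|\le\tfrac12s_b\big(v_a^2/N+Y_{ab}^2\big).$$
Sum these and use $s_b\le N\bar s_{\mathcal B}$. The terms of (10) not involving $p$ are then at most $-\frac12(t^2+N\|Y\|_F^2+|v|^2)$. By (11), maximizing the quadratic terms involving $p$ adds at most $\frac1{2N}(t^2+N\|Y\|_F^2)$. So the Hessian is negative definite for every $\mu$.

**Every backbone has $v=0$.** Maximize (10) subject to $v=0$. Stationarity in $t$ and $Y$ gives $ht=\langle z_{\mathcal B},p\rangle$ and $hY=z_{\mathcal A}p^\top$. Hence $tz_{\mathcal A}=Yz_{\mathcal B}$, and the gradient in $v$ vanishes as well. The constrained maximizer is therefore $\theta^*(\mu)$.

**Controllers with $v=0$.** Put $h'=h-1/N\ge\frac12$. Maximize over $p$ using (11), and then over $t$. When $v=0$, the block (10) is at most
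$$\frac M2|z_{\mathcal B}|^2+\frac{|z_{\mathcal B}|^4}{2h'}+N\sum_{a,b}\Big(z_az_bY_{ab}-\tfrac14Y_{ab}^2\Big). \tag{12}$$
Let $V_0$ be the expectation of the first two terms, summed over blocks.

Let $\phi$ have finite regret and take values in an $m$-dimensional subspace of the span of the backbones. Then $v=0$, and all coordinates of $\phi$ lie in one subspace of $L_2(\nu)$ of dimension at most $m$. Let $\Pi$ be the orthogonal projection onto it. Then
$$\mathbb E\big[z_az_bY_{ab}-\tfrac14Y_{ab}^2\big]\le\|\Pi(z_az_b)\|_2^2 .$$
Each product $z_az_b$ occurs in at most one block. By orthogonality, (9) and Bessel's inequality, these squared norms sum to at most $4m$. Applying (12) also to $\theta^*$, without the projection, we obtain
$$V(\phi)\le V_0+4Nm,\qquad V(\theta^*)\le V_0+4N\cdot N^2\tbinom G2\le V_0+Nn^2/2. \tag{13}$$

**A linear soup that uses $v$.** In every block take
$$p=z_{\mathcal B},\qquad t=\tfrac25N,\qquad Y=0,\qquad v=\sigma\sqrt N\,z_{\mathcal A},\qquad\sigma=\tfrac2{45}.$$
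Let $n\to\infty$ first. The variables $X_i$ of a block converge in law to independent unit exponentials, with all moments bounded. In this limit $\mathbb Es_a=\mathbb Ez_a^2=2$ and $\mathbb E[s_az_a^2]=8$. Now let $N\to\infty$. Then $h\to5$ and $|z_{\mathcal B}|^2/N\to2$ in $L_2$.

Subtract $\frac M2\mathbb E|z_{\mathcal B}|^2$ from the value of a block and divide by $N^2$. For the soup above, the result tends to
$$\frac45-\frac25-9\sigma^2+\frac45\sigma=\frac25+\frac4{225}.$$
For the block's share of $V_0$, it tends to $2^2/(2\cdot5)=\frac25$. The factor $1/h'\le2$ is bounded, so both limits pass through the expectation.

Fix $N$ such that, for all large $n$, the difference is at least $N^2/100$ per block. Since $N^2\binom G2=(1-o(1))n^2/8$, we get $V(\phi^{\rm joint})\ge V_0+n^2/1000$ for large $n$.

If $m\le n^2/(8000N)$, then (13) gives $\mathrm{Reg}(\phi)-\mathrm{OPT}\ge n^2/2000$ and $\mathrm{OPT}<Nn^2/2$. The claim follows with $c=1/(8000N)$. ∎

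### A.5 The Proof of Theorem 2

Use (7) with $k=1$ and $\phi=\phi^{\rm joint}$. Since $\mathcal RU$ is a linear soup, (1), (2) and Lemma 1 give
$$\mathrm{Reg}(\bar\theta)\le\mathrm{OPT}+\|U\|_\square^2/(2S_3). \tag{14}$$

Put $a=\|u\|_\square$, and let $\tilde u$ be the multi-affine interpolant of $u$ on the whole cube. By (1), Lemma 1 and $q=H_xu$,
$$S_3\,\mathrm{OPT}\ge S_3\big(V(\phi+\mathcal R\tilde u)-V(\phi)\big)\ge a^2/2. \tag{15}$$
With $F=Pu$, split $U=F+\mathrm{Fit}(u-F)+\mathrm{Fit}(e)$.

**The first term.** By Lemma 1 and (2), $\mathbb E_\square\langle H_xu,F\rangle=S_3\mathbb E\langle\rho_\phi,\mathcal RF\rangle=0$. Following Kato's (1960) argument for oblique projections, apply Lemma 2 to $u+sF$:
$$(1+s)^2\|F\|_\square^2\le\Lambda\big(a^2+s^2\|F\|_\square^2\big).$$
Taking $s=1/(\Lambda-1)$ gives $\|F\|_\square^2\le(\Lambda-1)a^2$.

**The second term.** Let $Z=\mathbb E_m\big[\Psi\,(\bar H^{1/2}(u-F))^\top\big]$. Before conditioning on Rule 3, this is an average of $m$ independent centered matrices. So the mean of $\|Z\|_F^2$ is at most
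$$\frac{K^2D}m\,\mathbb E_\square\|u-F\|_{\bar H}^2\le\frac{K^2D}m\,a^2 .$$
Under Rule 3 the empirical Gram matrix of $\Psi$ is at least $I/2$. With (4), this gives $\|\mathrm{Fit}(u-F)\|_\square^2\le4K\|Z\|_F^2$. Conditioning at most doubles the mean, by Lemma 3. So this term has mean square at most $Cna^2/m$.

**The third term.** By Lemma 4 and (8), $\|\mathrm{Fit}(e)\|_\square^2\le CS_3\varepsilon$.

By Minkowski's inequality, (14) and (15), the expected regret is at most
$$\mathrm{OPT}+\Big(\big(\sqrt{\Lambda-1}+C\sqrt{n/m}\big)\sqrt{\mathrm{OPT}}+C\sqrt\varepsilon\Big)^2 .$$
For $m\ge Cn/\eta^2$, this is at most $(\Lambda+\eta)\mathrm{OPT}+C\varepsilon/\eta$. ∎

### A.6 The Proof of Theorem 3

Suppose that every instance admits a merge with regret at most $R\cdot\mathrm{OPT}$. We show that $m\ge c'n^2/R^2$ for an absolute constant $c'>0$. Norms and inner products below are those of $L_2(\nu)$.

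**Step 1: one coefficient rule works for all instances.** Let $\mathcal S\subseteq\mathbb R^m$ be spanned by the rows of the matrices $[\theta^*(w_1),\dots,\theta^*(w_m)]$ over all instances. We may restrict to $\lambda\in L_2(\nu;\mathcal S)$. For an instance $\mathcal I$, the function
$$F_{\mathcal I}(\lambda)=\mathrm{Reg}_{\mathcal I}(\lambda)-R\cdot\mathrm{OPT}_{\mathcal I}$$
is convex and continuous. A positive combination of such functions is again of this form, because instances can be scaled and placed on disjoint parameters. Some finite direct sum $\mathcal I_0$ has rows spanning $\mathcal S$, so $F_{\mathcal I_0}$ is coercive.

For any finite family containing $\mathcal I_0$, the function $\max_{\mathcal I}F_{\mathcal I}$ attains its minimum. If that minimum were positive, convex separation would give a convex combination of the $F_{\mathcal I}$ that is positive everywhere, contrary to our assumption. The sets $\{F_{\mathcal I}\le0\}$ thus have the finite intersection property. By weak compactness they share a point $\lambda$. Write $Lf=\sum_j\lambda_jf(w_j)$.

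**Step 2: test instances.** Let $h>0$ be affine on $\Delta_n$, and let $q(\mu)=\mu^\top Q\mu$. Every polynomial of degree at most two on $\Delta_n$ has this form. For large $M$, consider
$$g_\mu(p,y)=M\big(\langle\mu,p\rangle-\tfrac12|p|^2\big)+y\,\mu^\top Qp-\tfrac12hy^2 .$$
Maximizing over $p$ leaves $\frac M2|\mu|^2+yq-\frac12h_My^2$, where $h_M=h-|Q^\top\mu|^2/M$. So $y^*=q/h_M$, and a point with last coordinate $y$ loses at least $\frac12h_M(y-y^*)^2$. The linear soup $(\mu,0)$ loses $q^2/(2h_M)$. Letting $M\to\infty$,
$$\mathbb E\big[h\,(L(q/h)-q/h)^2\big]\le R\,\mathbb E[q^2/h]. \tag{16}$$
If $h\ge\frac12$, it follows that
$$\|L(q/h)\|\le4\sqrt R\,\|q\|. \tag{17}$$
For $Q=0$ we have $\mathrm{OPT}=0$, so $L$ fixes affine functions and $m\ge n$. We may therefore assume $R\le c_0\sqrt n$ for a small constant $c_0$.

**Step 3: a matrix of large rank.** We use one elementary fact. If $f_1,f_2,\dots$ are centered, exchangeable and nonpositively correlated, then
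$$\Big\|\sum_i\gamma_if_i\Big\|^2\le2\|f_1\|^2\sum_i\gamma_i^2. \tag{18}$$

Let $N=\lceil C_0R\rceil$, with $C_0$ large and then $c_0$ small, so that $N\le n/2$. Take $G=\lfloor n/N\rfloor$ disjoint sets $T_s$ of $N$ objectives. With $X_i=n\mu_i$, define
$$d_s=\frac12\Big(\frac1N\sum_{i\in T_s}X_i-1\Big),\qquad h_s=1+d_s\ge\tfrac12,\qquad\zeta_s=1-\frac1{h_s}=d_s-\frac{d_s^2}{h_s}.$$
The $d_s$ satisfy (18), and $\sigma^2:=\|d_s\|^2=\frac{n-N}{4N(n+1)}$ is of order $1/N$. Each $d_s$ is a centered, rescaled Beta variable with a log-concave density, so $\|d_s^2\|\le C\sigma^2$. By (17) and the choice of $C_0$,
$$\|L\zeta_s-d_s\|\le C\sqrt R\,\sigma^2\le\sigma/2 .$$
Put $\ell_s(f)=\langle d_s,Lf\rangle/\sigma$ and $A_{st}=\ell_s(\zeta_t)$. Then $A_{ss}\ge\sigma/2$. By the dual form of (18), $\|A\|_F^2\le2\sum_t\|L\zeta_t\|^2\le5G\sigma^2$.

Let $\bar z_a=z_a/\|z_a\|$ for $a\le n'=\lfloor n/2\rfloor$, with $z_a$ as in Appendix A.4. Define the square matrix
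$$\Gamma_{(s,a),(t,b)}=\ell_s(\zeta_t\bar z_a\bar z_b)=\sum_{j=1}^m\frac{\langle d_s,\lambda_j\rangle\,\bar z_a(w_j)}\sigma\cdot\zeta_t(w_j)\bar z_b(w_j).$$
Its rank is at most $m$. Its $(s,t)$ block is $A_{st}I+E^{st}$, where $E^{st}_{ab}=\ell_s\big(\zeta_t(\bar z_a\bar z_b-1_{a=b})\big)$.

For any matrix $\gamma$, the quadratic $q=\sum_{a,b}\gamma_{ab}(\bar z_a\bar z_b-1_{a=b})$ has norm at most $C\|\gamma\|_F$. Indeed, the off-diagonal products are orthogonal, and the diagonal terms have bounded norm and satisfy (18) by (9). Since $\zeta_tq=q-q/h_t$, inequality (17) gives $|\ell_s(\zeta_tq)|\le8\sqrt R\|q\|$. Hence $\|E^{st}\|_F\le C\sqrt R$.

Using $R\le c_0\sqrt n$, we conclude that
$$\operatorname{tr}\Gamma\ge G\big(n'\sigma/2-C\sqrt{Rn'}\big)\ge cn^2/R^{3/2},\qquad\|\Gamma\|_F^2\le10n'G\sigma^2+CG^2R\le Cn^2/R .$$
The standard bound $\operatorname{rank}\Gamma\ge(\operatorname{tr}\Gamma)^2/\|\Gamma\|_F^2$ gives $m\ge c'n^2/R^2$. ∎

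### A.7 The Proof of Theorem 4

Let $\phi$ be the given linear soup. The definitions of $u$ and $e$, the decomposition (7), and Lemmas 1 and 4 do not require quadratic rewards. The lower growth bound and (4) give
$$\|u\|_m^2\le2K^3S_3\varepsilon_0,\qquad\|e\|_m^2\le2K^3S_3\varepsilon .$$
By Lemmas 1 and 4, $\mathbb E\|\bar\theta-\phi\|_{H_\mu}^2\le C(\varepsilon_0+\varepsilon)$. Also $\mathbb E\|\phi-\theta^*\|_{H_\mu}^2\le2\varepsilon_0$. The triangle inequality and the upper growth bound complete the proof. ∎

### A.8 Discussions

**Several User Groups.** Theorem 1(a) extends to a mixture of $J$ Dirichlet laws with $O(Jn^2)$ backbones. Build one Gauss Soup per component, and average their outputs using the posterior probabilities of the components given $\mu$. By Appendix A.3, each soup has value at least $V(\phi)-C\varepsilon$ under its own component, for every linear soup $\phi$. By concavity, averaging can only increase the value.

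**On/Off Preferences.** Some assumption on the preference law is necessary. Suppose each user selects $s$ objectives uniformly at random and weights them equally. Then any fixed set of mixtures with a finite worst-case ratio to $\mathrm{OPT}$ must contain all $\binom ns$ possible preferences.

To prove this, take the $w_j$ distinct and note that the derivation of (16) holds for any law. The quadratic $q=\mu_i(\mu_i-1/s)$ vanishes on the support of $\nu$, so $L(q/h)=0$ there for every positive affine $h$. The rational functions $h\mapsto1/h(w_j)$ have distinct poles and are linearly independent. Hence every $w_j$ that is ever used has all coordinates in $\{0,1/s\}$, and so lies in the support.

For such a $w_j$, apply (16) with $q=1$ and $h=\tau+\sum_{i\notin\operatorname{supp}w_j}\mu_i$. As $\tau\to0$, the right side is $O(1/\tau)$. The left side grows like $1/\tau^2$ unless $\lambda_j(\mu)=0$ at every supported $\mu\ne w_j$. Since $\sum_j\lambda_j(\mu)=1$, every supported preference must be one of the $w_j$.

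Thus $O(n^2)$ fixed mixtures suffice for Dirichlet preferences, while on/off preferences can require exponentially many.
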